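# The value of unlabeled data in copula model averaging: minimax regret for Hölder copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In copula-based regression, unlabeled covariates carry information about the marginal distributions. We study how much this information can improve prediction. There are $n$ labeled and $N$ unlabeled observations, a fixed number $p$ of covariates, and a bounded response. The $M$ given candidate copulas have conditional densities that are Lipschitz in the response and $\beta$-Hölder in the covariates. Regret is measured against the best average of the candidates at the true margins, whose squared error is at most $\xi\le1$. For $0<\beta<1$, $p\ge2$ and $M\le n^{p/(2p+2\beta)}$, the minimax regret for the least favorable candidates has order
$$\frac Mn+\{n(n+N)\}^{-\beta/(1+\beta)}+\xi^{(1-\beta)/2}\{n(n+N)\}^{-\beta/2}.$$
For $1<\beta\le2$ and the same restriction on $M$, it has order $M/n$ for every $N$. The lower bound hides a spin synchronization problem in the margins, and the upper bound averages over corrections to the margins. For each $\beta<1$ we also construct a fixed copula on which the estimator of Gao, Liu and Zhang (2024) needs at least of order $n^{2/(1+\beta)}$ unlabeled observations to match the rate that ours attains with none.

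**Keywords:** copula-based regression, information percolation, minimax lower bound, model averaging, semi-supervised learning

## 1 Introduction

Covariates are often much cheaper to observe than responses, and semi-supervised learning asks what the extra covariates are worth. They can lower the asymptotic variance of regression estimators (Chakrabortty and Cai, 2018; Azriel et al., 2022). Under assumptions that tie the regression function to the covariate distribution, they can also change the rate of convergence (Singh et al., 2008). As Göpfert et al. (2019) stress, establishing a change of rate takes a lower bound as well as an upper bound.

Copula-based regression (Noh et al., 2013) supplies such a tie, because it expresses the regression function through a copula and the marginal distributions. The method is sensitive to misspecification (Dette et al., 2014), for which Dette and Dörr (2026) develop tests. Gao, Liu and Zhang (2024), henceforth GLZ, average over $M$ candidate copulas. They use $N$ unlabeled observations to estimate the covariate margins and to choose the weights. Their risk, divided by that of the best weighting of their fitted candidates, is
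$$1+O_p\big[\xi_n^{-1}\{(M/n)^{1/2}\vee(M^3/(n+N))^{1/2}\}\big],$$
where $\xi_n$ measures misspecification. They give no lower bound.

For $M\le\sqrt n$ fixed bounded predictors, unlabeled data cannot improve the minimax rate of choosing weights. The lower bound $M/n$ of Tsybakov (2003) holds with a known covariate distribution, and least squares attains it from labeled data alone (Lecué, 2013). This leaves the margins. Their estimation error enters both sides of the ratio studied by GLZ, so we compare instead with the best average at the *true* margins.

Three earlier results are close to this question. Chen et al. (2006) show that estimating margins jointly with a copula improves asymptotic variances. Ferrere et al. (2026) show that unknown margins can determine the minimax rate in a class of correctly specified additive models, where estimating the margins first is optimal. Rakhlin et al. (2017) study regret under a bound on the approximation error, and show that misspecification can slow the rate for very large function classes. Their class is known in advance, whereas ours has only $M-1$ free weights but depends on the unknown margins. None of these works gives a rate in terms of $N$.

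Our results concern bounded responses and candidates with Hölder exponent $\beta\in(0,2]$ in the sense of Condition 1 below. They are as follows.

(a) We construct an estimator that uses the labels to correct the estimated margins, and bound its regret under arbitrary misspecification.

(b) For $M\le n^{p/(2p+2\beta)}$, we show that the bound cannot be improved uniformly over the candidates if $\beta>1$, or if $\beta<1$ and $p\ge2$. Unlabeled data have no effect on the rate in the first case. In the second they act through the product $n(n+N)$, and misspecification increases the number needed.

(c) For the same range of $M$, we give a necessary and sufficient condition for uniform asymptotic optimality against our benchmark.

(d) For $\beta<1$, we construct a fixed, known copula for which estimating the margins from the covariates alone can lose a power of $n$.

Section 2 defines the problem and the estimator. Section 3 states the minimax results, Section 4 gives the example, and Section 5 concludes. The proofs are in the Supplementary material at the end.

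## 2 Model setup

### 2.1 Candidate models and regret

Let $\mathcal P$ be the set of laws of $(Y,X)$ on $[0,1]\times\mathbb R^p$ with continuous margins $F_0,F_1,\dots,F_p$. We observe an i.i.d. labeled sample $\mathcal L$ of size $n\ge4$ and an independent i.i.d. sample $\mathcal U$ of $N\ge0$ covariate vectors. Put
$$T=n+N,\qquad \mu(x)=\mathbb E(Y\mid X=x),\qquad F(x)=(F_1(x_1),\dots,F_p(x_p)).$$
The norm of $L^2(P_X)$ is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$.

A list $\mathcal C$ of $M$ candidate copulas is given, with repetitions allowed. Unknown copula parameters are treated in Remark 2. Let $c_m(v\mid u)$ be the conditional density of the response coordinate under the $m$th copula. For a distribution function $G$ on $[0,1]$, define
$$g_m(u;G)=\int_0^1G^{-1}(v)\,c_m(v\mid u)\,dv,\qquad \mu_m^*(x)=g_m(F(x);F_0).$$
This is the function $\mu_m^*$ of GLZ. For $w$ in the simplex $\mathcal W\subset\mathbb R^M$, let $\mu_w^*=\sum_mw_m\mu_m^*$, and put
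$$\xi(P)=\min_{w\in\mathcal W}\|\mu_w^*-\mu\|^2.$$

**Condition 1.** For fixed $\beta\in(0,2]$ and $L>0$, every $c_m(v\mid u)$ is $L$-Lipschitz in $v$. If $\beta\le1$, it is $\beta$-Hölder in $u\in[0,1]^p$ with constant $L$. If $\beta>1$, its gradient in $u$ is bounded by $L$ and is $(\beta-1)$-Hölder with constant $L$.

**Remark 1.** Condition 1 concerns only the candidates, and the true copula is arbitrary. It excludes candidates with unbounded conditional densities, such as the Gaussian copula.

Throughout, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,\beta,L$.

**Definition 1.** For $\xi\in[0,1]$, the minimax regret is
$$\mathcal R(\xi)=\sup_{\mathcal C}\ \inf_{\hat\mu}\ \sup_{P\in\mathcal P:\ \xi(P)\le\xi}\big\{\mathbb E\|\hat\mu-\mu\|^2-\xi(P)\big\}.$$
The first supremum is over lists of length $M$ satisfying Condition 1. The infimum is over all estimators, which may use $\mathcal C$ and need not be averages of the candidates.

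### 2.2 Candidate models with corrected margins

Take disjoint subsamples $\mathcal L_1,\dots,\mathcal L_4$ of $\mathcal L$, each of size $n_0=\lfloor n/4\rfloor$. Let $\hat F_0$ be the empirical distribution function of the responses in $\mathcal L_1$, and let $\hat g_m=g_m(\cdot\,;\hat F_0)$.

Let $\ell$ be the largest power of two with $\ell-1\le n_0+N$, so that $\ell\asymp T$. From $\ell-1$ covariate vectors of $\mathcal L_2\cup\mathcal U$, form
$$\hat F_j(x_j)=\ell^{-1}\sum_i\mathbb I(X_{ij}\le x_j),\qquad \hat F=(\hat F_1,\dots,\hat F_p).$$
Let $U_{j,1}<\dots<U_{j,\ell-1}$ be the ordered values of the $F_j(X_{ij})$, and put $U_{j,0}=0$ and $U_{j,\ell}=1$. Let $H_j$ interpolate the points $(i/\ell,\,U_{j,i}-i/\ell)$ linearly. The function $H_j$ is the correction that $\hat F_j$ needs. It is unobserved, but its law does not depend on $P$.

Expand $H_j$ in the Faber–Schauder basis. At level $r$, for $0\le r<\log_2\ell$, this basis consists of the tents of height one on the $2^r$ dyadic intervals of length $2^{-r}$. For an integer $s\ge0$, put
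$$\delta_s=(2^s\ell)^{-1/2}.$$
Obtain $H_j^{(s)}$ by rounding every level-$r$ coefficient toward zero to a multiple of $2^{-|r-s|/8}\delta_s$. Let $\pi_s$ be the product of the laws of $H_1^{(s)},\dots,H_p^{(s)}$. This is a known distribution with finite support $\mathcal H_s$. Put $K_s(\mathbf h)=-\log\pi_s(\mathbf h)$.

We next define working functions $\rho_m(x,u)$ for $u\in\mathbb R^p$. Let $\Pi$ be the projection onto $[0,1]^p$.

- If $\beta\le1$, set $\rho_m(x,u)=\hat g_m(\Pi u)$.
- If $\beta>1$, let $\tau=n^{-1/4}$, and let $G_m(u)$ be the average of $(\nabla\hat g_m)\circ\Pi$ over $u+[-\tau,\tau]^p$. With $\bar u$ the projection of $u$ onto $[0,1]^p\cap\{\hat F(x)+[-\tau,\tau]^p\}$, set
$$\rho_m(x,u)=\hat g_m(\bar u)+G_m(\bar u)^\top\{\hat F(x)-\bar u\}.$$

The $m$th candidate with correction $\mathbf h\in\mathcal H_s$, acting coordinatewise, is
$$f_{m,\mathbf h}(x)=\rho_m\big(x,\ \hat F(x)+\mathbf h(\hat F(x))\big).$$

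### 2.3 Weight selection criterion

Our construction combines the aggregation of leaders of Rakhlin et al. (2017) with the chained increments of Gaillard and Gerchinovitz (2015).

For $s\ge1$, $m\le M$, $\mathbf h\in\mathcal H_s$ and $\mathbf h'\in\mathcal H_{s-1}$, define the atoms
$$\pm\frac{f_{m,\mathbf h}-f_{m,\mathbf h'}}{\|f_{m,\mathbf h}-f_{m,\mathbf h'}\|_\infty\sqrt\kappa},\qquad \kappa=s+\log M+K_s(\mathbf h)+K_{s-1}(\mathbf h'),$$
with $0/0=0$. Let $\mathcal V$ be their convex hull. For $\alpha=(s,\mathbf h,k)$ with $s\ge0$, $\mathbf h\in\mathcal H_s$ and $k\in\{1,\dots,n\}$, define the convex class
$$\mathcal F_\alpha=\Big\{\sum_mw_mf_{m,\mathbf h}+\zeta:\ w\in\mathcal W,\ \ \zeta\in kn^{-1/2}\mathcal V,\ \ \|\zeta\|_\infty^2\le k/n\Big\}.$$
Let $\hat f_\alpha$ minimize the mean squared error on $\mathcal L_3$ over $\mathcal F_\alpha$, to within $n^{-2}$. The classes are separable in the supremum norm, so this choice can be made measurably.

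Let $D=D(p,\beta,L)$ bound $|f(x)-y|$ over all these classes and all $y\in[0,1]$. Let $S_{t,\alpha}$ be the sum of squared errors of $\hat f_\alpha$ on the first $t$ observations of $\mathcal L_4$. With prior weights $\varpi_\alpha=2^{-s-1-k}\pi_s(\mathbf h)$, the estimator is the progressive mixture (Catoni, 2004)
$$\hat\mu=\frac1{n_0}\sum_{t=0}^{n_0-1}\frac{\sum_\alpha\varpi_\alpha e^{-S_{t,\alpha}/(2D^2)}\hat f_\alpha}{\sum_\alpha\varpi_\alpha e^{-S_{t,\alpha}/(2D^2)}}.\tag{1}$$
It does not require knowledge of $\xi(P)$. Its purpose is to show what is attainable, and we do not claim that it can be computed efficiently.

## 3 Minimax properties

Put $\varepsilon^2=(nT)^{-\beta/(1+\beta)}$ and
$$\Psi(\xi)=\frac Mn+\begin{cases}\varepsilon^2+\xi^{(1-\beta)/2}(nT)^{-\beta/2},&0<\beta<1,\\ (nT)^{-1/2}\log(2+n\xi),&\beta=1,\\ 0,&1<\beta\le2.\end{cases}$$
When $\beta\ge1$, we have $\varepsilon^2\le1/n$.

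### 3.1 The upper bound

**Theorem 1.** Under Condition 1, for every $p\ge1$, $M\ge1$ and $P\in\mathcal P$, the estimator (1) satisfies
$$\mathbb E\|\hat\mu-\mu\|^2\le\xi(P)+C\,\Psi(\xi(P)).$$

The product $nT$ has a simple explanation. On an interval of probability $1/B$, the error of an empirical margin varies by about $(BT)^{-1/2}$. Learning $B$ corrections from the labels costs $B/n$ and leaves a squared error of $(BT)^{-\beta}$. The two terms balance at $\varepsilon^2$. The proof is in Section S.1.

**Remark 2.** Suppose that $c_m$ has a parameter $\theta_m\in[0,1]^{q_m}$, satisfies Condition 1 for every $\theta_m$, and is $L$-Lipschitz in $\theta_m$ for the maximum norm. Then a single estimator satisfies Theorem 1 at all parameter values, with the extra term $C\sum_mq_m\log(n)/n$. In particular, the bound holds at the pseudo-true values used by GLZ. This is also proved in Section S.1.

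### 3.2 The lower bound

**Condition 2.** $M\le n^{p/(2p+2\beta)}$.

**Remark 3.** Condition 2 is used only for the term $M/n$. It leaves room for $M$ well separated candidates in a Hölder ball.

**Theorem 2.** Under Condition 2, the following hold for all $N\ge0$ and $\xi\in[0,1]$.

(i) For every $p\ge1$ and $\beta\in(0,2]$, $\ \mathcal R(\xi)\gtrsim M/n+\varepsilon^2$. In particular, $\mathcal R(\xi)\asymp M/n$ if $\beta>1$.

(ii) If $\beta<1$ and $p\ge2$, then
$$\mathcal R(\xi)\asymp\frac Mn+\{n(n+N)\}^{-\beta/(1+\beta)}+\xi^{(1-\beta)/2}\{n(n+N)\}^{-\beta/2}.$$

The main difficulty is the last term. Regret subtracts $\xi(P)$, so it is not enough to hide a constant fraction of the signal, as Assouad's lemma does. We hide all but a fraction $O(1/(n\xi))$. Random perturbations of two margins produce two chains of hidden signs. Covariates give noisy products of neighboring signs within a chain, and labels give noisy products across the chains. The information percolation bound of Abbe and Boix-Adserà (2020) then shows that the two sources together reveal almost nothing. The proof is in Section S.4.

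**Remark 4.** Let $\beta<1$, $p\ge2$, and let $M$ be fixed. By Theorem 2, $\mathcal R(\xi)=O(1/n)$ exactly when $T$ is at least of order
$$n^{1/\beta}(1+n\xi)^{(1-\beta)/\beta}.$$
For $\beta=1/2$ this is $n^2$ under correct specification and $n^3$ under a fixed amount of misspecification.

### 3.3 Asymptotic optimality

**Corollary 1.** Let $p\ge1$, $\beta\in(0,2]$ and $n\to\infty$. Let $N$, $M$ and $\xi_n\in(0,1]$ vary with $n$, subject to Condition 2. Then $\mathcal R(\xi_n)=o(\xi_n)$ if and only if
$$M/n+\{n(n+N)\}^{-\beta/(1+\beta)}=o(\xi_n).$$

Necessity follows from Theorem 2(i). Sufficiency follows from Theorem 1. Indeed, the last term of $\Psi(\xi)/\xi$ equals $(\varepsilon^2/\xi)^{(1+\beta)/2}$ for $\beta<1$, and is at most $\log(2+n\xi)/(n\xi)$ for $\beta=1$.

**Remark 5.** Corollary 1 is the sharp counterpart of Condition 7 of GLZ for our benchmark. For $\beta\ge1$ it asks only that $n\xi_n/M\to\infty$, whatever $N$ is. Since the benchmarks differ, it does not contradict their Theorem 3.

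## 4 An example with a known copula

The least favorable candidates in Theorem 2 may depend on the sample sizes. The term $\varepsilon^2$, however, already occurs for one fixed copula. For $g:[0,1]\to[-1/2,1/2]$ with $\int g=0$, consider the copula density
$$c_g(v,u)=1+(2v-1)g(u_1).$$
Let $\mathcal P_g$ be the set of laws in $\mathcal P$ with this copula.

**Theorem 3.** Let $0<\beta<1$ and $p\ge1$. There is a function $g$, not depending on $n$ or $N$, such that $c_g$ satisfies Condition 1 and the following hold.

(i) $\inf_{\hat\mu}\sup_{P\in\mathcal P_g}\mathbb E\|\hat\mu-\mu\|^2\asymp n^{-1}+(nT)^{-\beta/(1+\beta)}$.

(ii) Let $V$ be spanned by $d\le\sqrt T$ bounded functions, chosen measurably from the $T$ covariate vectors without using the responses. For all sufficiently large $T$,
$$\sup_{P\in\mathcal P_g}\mathbb E\inf_{f\in V}\|f-\mu\|^2\gtrsim(dT)^{-\beta}.$$

There is also a $g$ that is infinitely differentiable on $(0,1)$, with $c_g$ satisfying Condition 1, for which both lower bounds hold with an extra factor $(\log T)^{-4}$.

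The proof is in Section S.3. Part (ii) allows any method of estimating the margins from the covariates, followed by an oracle choice of $d$ coefficients.

To apply it, give the GLZ estimator the correct family $1+\theta(2v-1)g(u_1)$. The rescaled response ranks have mean $1/2$, so the estimator is a linear combination of $1$ and $g$ evaluated at their empirical margin. Its worst-case risk is therefore $\gtrsim T^{-\beta}$, however $\theta$ is chosen. Estimator (1) has risk $\lesssim n^{-2\beta/(1+\beta)}$ with $N=0$. The GLZ estimator thus needs $T$ at least of order $n^{2/(1+\beta)}$ to match this supervised rate.

**Remark 6.** The smoothness assumptions of GLZ do not exclude this loss. Take the second $g$ and $p\ge2$, and use the family
$$c_g(v,u)\{1+\tfrac12\tanh(\theta)(2u_1-1)(2u_2-1)\}$$
with true value $\theta=0$. The density is smooth on the open cube, the score and its first derivatives are bounded, and the information is positive. Hence their Conditions 1–2 hold, and their Condition 3 holds at interior points. The factor in braces cancels from their estimator, so part (ii) applies with the logarithmic factor.

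## 5 Concluding remarks

For bounded responses and the ranges of $M$ and $p$ in Theorem 2, unlabeled data can improve the minimax regret when $\beta<1$ and cannot when $\beta>1$. In the first case, attaining the best rate can require using the labels to correct the margins.

Two cases with $\xi>0$ remain open: (1) at $\beta=1$, our bounds differ by at most a factor $\log(2+n\xi)$; (2) for $p=1$ and $\beta<1$, we do not know whether the last term of $\Psi$ is necessary, because our construction uses two margins.

## Supplementary material

### S.1 Proof of Theorem 1

Write $\mathbf H=(H_j)_j$ and $\mathbf H^{(s)}=(H_j^{(s)})_j$. We call $\mathcal L_1\cup\mathcal L_2\cup\mathcal U$ the first stage. The first lemma is a product quantization bound in the spirit of Luschgy and Pagès (2008).

**Lemma 1.** For all $s\ge0$ and $j\le p$,
$$\|H_j-H_j^{(s)}\|_\infty\lesssim\delta_s,\qquad \mathbb EK_s(\mathbf H^{(s)})\lesssim2^s,\qquad \mathbb E\int|F-\hat F-\mathbf H(\hat F)|^2dP_X\lesssim\ell^{-2}.$$

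*Proof.* Tents of one level do not overlap, so the rounding error is at most $\sum_r2^{-|r-s|/8}\delta_s\lesssim\delta_s$.

A level-$r$ coefficient equals $(S-S')/2$, where $S$ and $S'$ are sums of two adjacent groups of $q=\ell2^{-r-1}$ uniform spacings. Represent the spacings as $\ell$ independent standard exponentials divided by their sum $\Gamma$, which is independent of the spacings. Then $(S-S')\Gamma$ is a difference of two independent Gamma$(q)$ variables. Its fourth moment is $12q^2+12q\le24q^2$. Since $\mathbb E\Gamma^4\ge\ell^4$, the coefficient has fourth moment at most $\delta_r^4$. The integer $z$ produced by rounding therefore satisfies
$$\mathbb E|z|\le\mathbb Ez^4\le2^{2(s-r)+|r-s|/2}.$$

An integer variable with $\mathbb E|z|\le a$ has entropy $\lesssim\log(2a)$ if $a\ge1$, and $\lesssim a\log(2/a)$ if $a\le1$. To see this, use the maximum entropy property of the geometric law for $|z|$, and add one bit when $z\ne0$. Now $\mathbb EK_s(\mathbf H^{(s)})$ is the sum of the entropies of the $H_j^{(s)}$, whatever their dependence. By subadditivity it is
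$$\lesssim\sum_{r\le s}2^r(1+s-r)+\sum_{r>s}2^r2^{-3(r-s)/2}(1+r-s)\lesssim2^s.$$

Finally, if $\hat F_j(x_j)=i/\ell$, then $\hat F_j(x_j)+H_j(i/\ell)=U_{j,i}\le F_j(x_j)\le U_{j,i+1}$. Since $F_j(X_j)$ is uniform, coordinate $j$ contributes at most $\mathbb E\sum_i(U_{j,i+1}-U_{j,i})^3\le6/\ell^2$. ∎

Put $\gamma=\min(\beta,1)$. Let $\lambda=1$ if $\beta\le1$, and $\lambda=\tau^{\beta-1}$ otherwise.

**Lemma 2.** We have $|\rho_m|\lesssim1$ and $|\rho_m(x,u)-\rho_m(x,u')|\lesssim\lambda|u-u'|^\gamma$. Moreover, $\Delta_m(x)=\rho_m(x,F(x))-\mu_m^*(x)$ satisfies
$$|\mathbb E\Delta_m(x)|+\mathbb E\Delta_m(x)^2\lesssim1/n$$
uniformly in $x$ and $m$.

*Proof.* Since $0\le\hat F_0^{-1}\le1$, the function $\hat g_m$ inherits the smoothness in $u$ from Condition 1. Let $C_m(\cdot\mid u)$ be the distribution function of $c_m(\cdot\mid u)$. Then
$$g_m(u;G)=\int_0^1\{1-C_m(G(y)\mid u)\}\,dy.$$
The derivative of $C_m(\cdot\mid u)$ is $L$-Lipschitz and at most $1+L$. Also $\hat F_0(y)$ is unbiased with variance at most $1/n_0$. Taylor's formula shows that $\hat g_m(u)-g_m(u;F_0)$ has mean and second moment $O(1/n)$. This proves the lemma for $\beta\le1$.

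Let $\beta>1$. On the cube, $|G_m|\le L$, $|G_m-\nabla\hat g_m|\lesssim\tau^{\beta-1}$ and $|\nabla G_m|\lesssim\tau^{\beta-2}$. The gradient of $\rho_m$ with respect to $\bar u$ is therefore
$$\nabla\hat g_m-G_m+(\nabla G_m)^\top\{\hat F(x)-\bar u\}=O(\tau^{\beta-1}).$$
Projection onto a box is 1-Lipschitz, so the first two claims follow.

At $u=F(x)$, Markov's inequality gives
$$\Pr(\bar u\ne u)\le\tau^{-4}\,\mathbb E|\hat F(x)-u|^4\lesssim n/\ell^2\lesssim1/n.$$
Outside this event, $\rho_m=\hat g_m(u)+G_m(u)^\top\{\hat F(x)-u\}$, and both sides are always bounded. The vector $\hat F(x)-u$ is independent of $G_m$, has mean $-u/\ell$, and has second moment $O(1/\ell)$. This proves the last claim. ∎

The next proof uses the offset method of Liang et al. (2015).

**Lemma 3.** Conditionally on the first stage, every $f\in\mathcal F_\alpha$ satisfies
$$\mathbb E\|\hat f_\alpha-\mu\|^2\le\|f-\mu\|^2+C(M+k)/n.$$

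*Proof.* Let $P_n$ be the empirical measure of $\mathcal L_3$, and put $e=\hat f_\alpha-f$. Comparing $\hat f_\alpha$ with $\hat f_\alpha-e/n\in\mathcal F_\alpha$ gives
$$P_n(f-Y)^2-P_n(\hat f_\alpha-Y)^2\ge P_ne^2-C/n.$$
Hence $\|\hat f_\alpha-\mu\|^2-\|f-\mu\|^2$ is at most
$$(P-P_n)\{2(f-Y)e+\tfrac32e^2\}-\tfrac12(P+P_n)e^2+C/n.$$

Take the supremum over $e\in\mathcal F_\alpha-f$ and symmetrize with independent uniform signs $\sigma_i$. For $C$-Lipschitz functions $\phi_i$ and any function $b$, the contraction inequality (Meir and Zhang, 2003, Lemma 5) states that
$$\mathbb E\sup_t\Big\{\sum_i\sigma_i\phi_i(t_i)+b(t)\Big\}\le\mathbb E\sup_t\Big\{C\sum_i\sigma_it_i+b(t)\Big\}.$$
All functions here are bounded, so the expected excess risk is at most
$$\frac2{n_0}\,\mathbb E\sup_e\sum_i\{C\sigma_ie(X_i)-\tfrac12e(X_i)^2\}+\frac Cn.$$

Write $e=e_1+e_2$, where $e_1$ lies in the span of the $M$ functions $f_{m,\mathbf h}$, $e_2\in2kn^{-1/2}\mathcal V$ and $\|e_2\|_\infty^2\le4k/n$. Use $e^2\ge e_1^2/2-e_2^2$. The supremum of $\sum_i\{C\sigma_ie_1(X_i)-e_1(X_i)^2/4\}$ equals $C^2|Q\sigma|^2$ for an orthogonal projection $Q$ of rank at most $M$. Its mean is at most $C^2M$.

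An atom has supremum norm at most $\kappa^{-1/2}$. Also $\kappa\ge1$, and $\sum e^{-\kappa}\le1$, where the sum is over all $(s,m,\mathbf h,\mathbf h')$. For $t^2\ge2$, Hoeffding's inequality thus gives
$$\Pr\Big\{\sup_{\zeta\in\mathcal V}\sum_i\sigma_i\zeta(X_i)>t\sqrt{n_0}\Big\}\le2\sum e^{-t^2\kappa/2}\le2e^{1-t^2/2}.$$
So the terms in $e_2$ contribute $O(k)$ to the expected supremum. ∎

*Proof of Theorem 1.* The function $z\mapsto e^{-(z-y)^2/(2D^2)}$ is concave for $|z-y|\le D$. Let $W_t$ be the denominator of the $t$th term of (1). By Jensen's inequality, the squared error of this term on observation $t+1$ of $\mathcal L_4$ is at most $2D^2\log(W_t/W_{t+1})$. As $W_0\le1$, these errors sum to at most $S_{n_0,\alpha}+2D^2\log(1/\varpi_\alpha)$. Taking expectations over $\mathcal L_4$ and using convexity gives, for every $\alpha$,
$$\mathbb E_{\mathcal L_4}\|\hat\mu-\mu\|^2\le\|\hat f_\alpha-\mu\|^2+2D^2\log(1/\varpi_\alpha)/n_0.\tag{2}$$

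Let $w$ attain $\xi=\xi(P)$, and put $f^{(s)}=\sum_mw_mf_{m,\mathbf H^{(s)}}$. Fix $0\le s_0\le s_1$ with $2^{s_1}\le2n$. Let $\kappa_s$ be the value of $\kappa$ at $(s,\mathbf H^{(s)},\mathbf H^{(s-1)})$. By Lemmas 1 and 2, the difference $\zeta=f^{(s_1)}-f^{(s_0)}$ satisfies
$$\|\zeta\|_\infty^2\le C\lambda^2\delta_{s_0}^{2\gamma},\qquad \zeta\in Z\mathcal V,\qquad Z=C\lambda\sum_{s_0<s\le s_1}\delta_s^\gamma\sqrt{\kappa_s}.$$
Set $k=\lceil Cn\lambda^2\delta_{s_0}^{2\gamma}+\sqrt n\,Z\rceil$. If $k\le n$, then $f^{(s_1)}\in\mathcal F_\alpha$ for $\alpha=(s_0,\mathbf H^{(s_0)},k)$. This index is determined by $P$ and the first stage. By (2) and Lemma 3, the risk of $\hat\mu$ given the first stage is at most
$$\|f^{(s_1)}-\mu\|^2+C\{M+k+s_0+K_{s_0}(\mathbf H^{(s_0)})\}/n.\tag{3}$$
If $k>n$, then (3) holds because $\hat\mu$ is bounded.

Next, write $f^{(s_1)}-\mu_w^*=\sum_mw_m\Delta_m+e$. Lemmas 1 and 2 and Jensen's inequality give
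$$\mathbb E\|e\|^2\lesssim\lambda^2(\delta_{s_1}^2+\ell^{-2})^\gamma\lesssim\lambda^2\delta_{s_1}^{2\gamma}.$$
Expand the square around $\mu_w^*-\mu$, which is nonrandom, and use the bias bound of Lemma 2 in the cross term. This yields
$$\mathbb E\|f^{(s_1)}-\mu\|^2\le\xi+C\{1/n+\lambda\sqrt\xi\,\delta_{s_1}^\gamma+\lambda^2\delta_{s_1}^{2\gamma}\}.$$
Also $\mathbb E\kappa_s\lesssim2^s+\log M$, and $\lambda\delta_{s_0}^\gamma\sqrt{\log(M)/n}\le\lambda^2\delta_{s_0}^{2\gamma}+M/n$. Taking expectations in (3), we obtain
$$\mathbb E\|\hat\mu-\mu\|^2-\xi\lesssim\frac{M+2^{s_0}}n+\lambda^2\delta_{s_0}^{2\gamma}+\lambda\sum_{s_0<s\le s_1}\delta_s^\gamma\sqrt{\frac{2^s}n}+\lambda\sqrt\xi\,\delta_{s_1}^\gamma.\tag{4}$$

For $\beta>1$, take $s_0=0$ and $s_1=\lceil\log_2n\rceil$. Then (4) is $\lesssim M/n+\lambda\log(n)/n\lesssim M/n$.

For $\beta\le1$, take the least $s_0\ge0$ with $2^{s_0}\ge n\varepsilon^2$, and the least $s_1\ge s_0$ with $2^{s_1}\ge n\xi$. The first two terms of (4) are then $\lesssim M/n+\varepsilon^2$.

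If $s_1=s_0$, the sum is empty and the last term is at most $\xi+\delta_{s_0}^{2\beta}\lesssim1/n+\varepsilon^2$. Otherwise $n\xi\le2^{s_1}<2n\xi$, and the last term is at most the last summand. The summands equal $(2^s/n)^{(1-\beta)/2}(n\ell)^{-\beta/2}$. Their sum is $\lesssim\xi^{(1-\beta)/2}(nT)^{-\beta/2}$ for $\beta<1$, and $\lesssim(nT)^{-1/2}\log(2+n\xi)$ for $\beta=1$. ∎

*Proof of Remark 2.* Construct the fits $\hat f_\alpha$ at every point of the parameter grid of mesh $1/n$. Include all of them in (1), dividing the prior weights by $(n+1)^{\sum_mq_m}$. This adds the stated term to (2). Moving the parameters to the grid changes $\xi(P)$ by at most $C/n$, and $\Psi(\xi+C/n)\lesssim\Psi(\xi)$. ∎

### S.2 Two information bounds

The first bound is a Bayesian form of Assouad's lemma (see Tsybakov, 2009).

**Lemma 4.** Let $\sigma$ be uniform on $\{\pm1\}^B$. Suppose that flipping any one sign changes the law of the data $Z$ by a Kullback–Leibler divergence of at most $1/2$. Then $\mathbb E\operatorname{Var}(\sigma_b\mid Z)\ge1/2$ for all $b$. Consequently, if $\psi_1,\dots,\psi_B$ are orthogonal, every estimator of $f+\sum_b\sigma_b\psi_b$ has Bayes risk at least $\frac12\sum_b\|\psi_b\|^2$.

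*Proof.* We have $\mathbb E\operatorname{Var}(\sigma_b\mid Z)\ge1-\mathbb E|\mathbb E(\sigma_b\mid Z)|$. The subtracted term is the total variation distance between the laws of $Z$ given $\sigma_b=1$ and given $\sigma_b=-1$. It is at most $1/2$ by convexity and Pinsker's inequality. The Bayes risk is minimized by the posterior mean, which gives the second claim. ∎

The second bound is due to Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020). We include a proof because our graph has multiple edges.

**Lemma 5.** Put independent uniform signs $\omega_i$ on the vertices of a finite multigraph. Given $\omega$, observe independent signs $Z_e$ with means $\theta_e\omega_i\omega_j$, where $i,j$ are the endpoints of $e$ and $\theta_e$ is known. Open each edge independently with probability $\theta_e^2$. Then, for any vertices $i,j$,
$$\mathbb E\{\mathbb E(\omega_i\omega_j\mid Z)^2\}\le\Pr(i\text{ and }j\text{ are joined by an open path}).$$

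*Proof.* Let $W=\omega_i\omega_j$, and let $S_e$ be the product of the signs at the endpoints of $e$. One edge at a time, replace $Z_e$ by an observation that reveals $S_e$ if $e$ is open and nothing otherwise.

Condition on the observations on all other edges, and put $t=\mathbb ES_e$ and $q=\operatorname{Cov}(W,S_e)$. Observing $Z_e$ raises the expected squared posterior mean of $W$ by
$$\frac{\operatorname{Cov}(W,Z_e)^2}{\operatorname{Var}Z_e}=\frac{\theta_e^2q^2}{1-\theta_e^2t^2}.$$
The replacement raises it by $\theta_e^2q^2/(1-t^2)$, which is at least as large. Both increases are zero if $t^2=1$.

After all replacements, the posterior mean of $W$ vanishes unless $i$ and $j$ are connected, because the signs in the open cluster of $i$ can be flipped. ∎

### S.3 Proof of Theorem 3

The upper bound in (i) is Theorem 1 with $M=1$ and $\xi(P)=0$.

**The term $1/n$.** This step applies to every $g$, including $g=0$. Let $X$ be uniform, and let $F_0(y)=y\pm ty(1-y)$, where $t$ is a small constant times $n^{-1/2}$. The two joint densities $F_0'(y)c_g(F_0(y),x)$ are bounded below and differ by $O(t)$. So the divergence between the samples is $O(nt^2)\le1/2$. The means of $Y$ differ by $t/3$, so the regression functions are at distance at least $t/3$. Lemma 4 with $B=1$ gives a risk $\gtrsim1/n$.

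**The copula.** Fix an even integer $\Lambda$ with $\Lambda^{1-\beta}\ge1+4\pi$, and take the Weierstrass function
$$g(u)=a\sum_{r\ge0}\Lambda^{-r\beta}\sin(2\pi\Lambda^ru).$$
It has integral zero, and
$$|g(u)-g(u')|\le a\sum_r\Lambda^{-r\beta}\min(2,2\pi\Lambda^r|u-u'|)\le Ca|u-u'|^\beta.$$
For a small constant $a$, we have $|g|\le1/2$ and Condition 1 holds.

**The margins.** Let $B\le T$ be a positive integer, and put $h=1/(3B)$. Divide $[0,1]$ into $B$ equal blocks, and divide block $b$ into consecutive cells $J_b,I_b,J_b'$ of length $h$. Fix a small constant $a_1\le1/12$. Let $\delta=\Lambda^{-R}/4$, where $R$ is the least integer for which $\delta\le a_1(BT)^{-1/2}$. Then $\delta\asymp(BT)^{-1/2}$ and $\eta=\delta/h\le1/4$.

For $\sigma\in\{\pm1\}^B$, give $X_1$ the density $1+\sigma_b\eta$ on $J_b$, $1$ on $I_b$, and $1-\sigma_b\eta$ on $J_b'$. Let all other margins be uniform, and use the copula $c_g$. The regression function is $1/2+g(F_1(x_1))/6$, and $F_1(x)=x+\sigma_b\delta$ on $I_b$.

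On the set $\{x_1\in\bigcup_bI_b\}$, the covariate law is Lebesgue measure for every $\sigma$. We restrict all norms to this set. There
$$\mu=f+\sum_b\sigma_b\psi_b,\qquad \psi_b(x)=\frac{g(x_1+\delta)-g(x_1-\delta)}{12}\,\mathbb I(x_1\in I_b),$$
where $f$ does not depend on $\sigma$. By Hölder continuity, $\|\psi_b\|^2\lesssim\delta^{2\beta}/B$.

For a lower bound, put $\nu=\Lambda^R$ and write
$$g(x+\delta)-g(x-\delta)=2a\sum_r\Lambda^{-r\beta}\cos(2\pi\Lambda^rx)\sin(\pi\Lambda^{r-R}/2).$$
The terms with $r>R$ vanish because $\Lambda$ is even. The term $r=R$ is $2a\nu^{-\beta}\cos(2\pi\nu x)$. The remaining terms total at most $\pi a\nu^{-\beta}/(\Lambda^{1-\beta}-1)\le a\nu^{-\beta}/4$ in absolute value. The function $|\cos(2\pi\nu x)|$ has period $2\delta\le h/2$, so it is at least $1/2$ on at least a third of every cell. Hence
$$\sum_b\|\psi_b\|^2\gtrsim\delta^{2\beta}.\tag{5}$$

Flipping $\sigma_b$ changes $F_1$ only on block $b$, and by at most $2\delta$. Bound the divergences by $\chi^2$ distances. The covariates contribute at most $16Th\eta^2\le48a_1^2\le1/3$. The responses, given the covariates, contribute at most $Cn\delta^{2\beta}/B$, where $C$ does not depend on $a_1$.

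**Part (i).** We may assume $n\varepsilon^2\ge1$. Take $B=\lceil n\varepsilon^2\rceil$. Then $\delta^{2\beta}\asymp\varepsilon^2$ and $n\delta^{2\beta}/B\le a_1^{2\beta}$. For small $a_1$ the total divergence is at most $1/2$. Lemma 4 and (5) give a risk $\gtrsim\varepsilon^2$.

**Part (ii).** Let $\mathbf X$ denote all the covariates, and let $Q$ be the orthogonal projection onto the restriction of $V$. The likelihood of $\mathbf X$ factorizes over blocks, so the $\sigma_b$ are independent given $\mathbf X$. Therefore
$$\begin{aligned}\mathbb E\big(\|\mu-Q\mu\|^2\mid\mathbf X\big)&\ge\sum_b\operatorname{Var}(\sigma_b\mid\mathbf X)\,\|\psi_b-Q\psi_b\|^2\\&\ge\sum_b\operatorname{Var}(\sigma_b\mid\mathbf X)\,\|\psi_b\|^2-\sum_b\|Q\psi_b\|^2.\end{aligned}$$
Since $Q$ has rank at most $d$, the last sum is at most $d\max_b\|\psi_b\|^2\lesssim d\delta^{2\beta}/B$. Apply Lemma 4 to $\mathbf X$, use (5), and take $B=\lceil Cd\rceil$ with $C$ large. Then $B\le T$ for large $T$, and the resulting bound is $\gtrsim\delta^{2\beta}\asymp(dT)^{-\beta}$.

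**The smooth example.** Let $u_r$ and $l_r$ be the midpoint and length of $[1/(r+1),1/r]$. Let $\chi$ be an even smooth function, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Take $\Lambda=2$ and
$$g(u)=a\sum_{r\ge1}2^{-r\beta}\chi\big((u-u_r)/l_r\big)\sin\{2\pi2^r(u-u_r)\}.$$
Each term has integral zero, size $O(2^{-r\beta})$ and Lipschitz constant $O(2^{r(1-\beta)})$. So $g$ is $\beta$-Hölder as before. It is smooth on $(0,1)$ because the sum is locally finite.

Use the same margins. Since $R\lesssim\log T$, we have $l_R\gtrsim(\log T)^{-2}$. If $B\ge C\log^2T$, the blocks inside the middle half of the $R$th interval have total length at least $l_R/4$. On their cells $I_b$,
$$12|\psi_b(x)|=2a\nu^{-\beta}\,|\cos\{2\pi\nu(x_1-u_R)\}|.$$
Thus (5) holds with the extra factor $(\log T)^{-2}$.

For (i), the preceding argument applies if $n\varepsilon^2\ge C\log^2T$, and otherwise the bound $1/n$ suffices. For (ii), take $B=\lceil Cd\log^2T\rceil$, which gives a bound of order $(dT)^{-\beta}(\log T)^{-2-2\beta}$. ∎

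### S.4 Proof of Theorem 2

The upper bounds follow from Theorem 1, since $\Psi$ is nondecreasing. It suffices to prove each lower bound term with its own list of candidates.

**Part (i).** Section S.3, applied to $M$ copies of one candidate, gives the term $1/n$ for all $\beta$ and the term $\varepsilon^2$ for $\beta<1$.

For $M\ge2$, choose distinct functions $e_2,\dots,e_M$ of the form $\prod_{j=1}^p\sin(2\pi k_ju_j)$, with integers $1\le k_j\le\lceil M^{1/p}\rceil$. Let $c_1=1$ and $c_m=1+a(2v-1)e_m(u)$, where $a$ is a small constant times $M^{-\beta/p}$. These are copula densities satisfying Condition 1.

Choose $t$ so that $ta$ is a small constant times $n^{-1/2}$. Condition 2 then gives $2tM\le1$. Let the true law have uniform margins and the mixture copula with weights $w_m=t(1+\sigma_m)$ for $m\ge2$, the remaining weight being on $c_1$. Then $\xi(P)=0$. Flipping one sign gives a divergence $O(nt^2a^2)\le1/2$. Lemma 4 with $\psi_m=tae_m/6$ gives a risk $\gtrsim(M-1)/n$.

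**Part (ii).** The remaining term equals $\xi^{(1-\beta)/2}(\varepsilon^2)^{(1+\beta)/2}$, which is at most $\max(\xi,\varepsilon^2)$. By (i), we may therefore assume $\xi\ge\max(1/n,\varepsilon^2)$. Put
$$A=\sqrt\xi/2,\qquad B=\lceil n\xi\rceil,\qquad h=1/(3B).$$
Let $\nu$ be the least multiple of $3B$ that is at least $3\sqrt{BT}$. Since $B\le T$, we have $\nu\le6\sqrt{BT}$. Put $\eta=1/(4\nu h)\le1/4$.

*Step 1: the candidate.* Use $M$ copies of the copula density
$$1+a(2v-1)e(u),\qquad e(u)=\sin(2\pi\nu u_1)\sin(2\pi\nu u_2),\qquad a=a_2\nu^{-\beta}.$$
Choose the constant $a_2\le1/18$ small enough for Condition 1. Because $\xi\ge\varepsilon^2$, we have $\nu^{-\beta}\le(n\xi T)^{-\beta/2}\le\sqrt\xi$. Hence
$$9a\le A,\qquad Aa\asymp\xi^{(1-\beta)/2}(nT)^{-\beta/2}.\tag{6}$$

*Step 2: the prior.* Divide $[0,1]$ into cells of length $h$, this time in the order
$$J_1,I_1,J_2,I_2,\dots,J_B,I_B,\ J_1',\dots,J_B'.$$
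Draw independent uniform signs $\sigma_{jb}$ for $j=1,2$ and $b\le B$. Given these signs, the coordinates of $X$ are independent. For $j=1,2$, the density of $X_j$ is $1+\sigma_{jb}\eta$ on $J_b$, $1$ on $I_b$, and $1-\sigma_{jb}\eta$ on $J_b'$. The other coordinates are uniform.

With this order of cells the perturbations accumulate. For $x\in I_b$,
$$F_j(x)=x+\frac1{4\nu}\sum_{i\le b}\sigma_{ji}.$$
Each negative sign lowers the phase $2\pi\nu F_j(x)$ by $\pi$. So, on $I_b$,
$$\sin\{2\pi\nu F_j(x)\}=\omega_{jb}\,\varphi_b(x),\qquad \omega_{jb}=\prod_{i\le b}\sigma_{ji},\qquad \varphi_b(x)=\sin(2\pi\nu x+\pi b/2).$$
The $\omega_{jb}$ are again independent uniform signs. Set $\omega_{j0}=1$.

Let $\Phi(x)=\omega_{1b}\omega_{2b'}\varphi_b(x_1)\varphi_{b'}(x_2)$ when $(x_1,x_2)\in I_b\times I_{b'}$, and let $\Phi=0$ elsewhere. Give $Y$ the conditional density $1+A(2y-1)\Phi(x)$. Since $\nu h$ is an integer, $\int_{I_b}\varphi_b=0$ and $\int_{I_b}\varphi_b^2=h/2$. Thus $Y$ is uniform, and
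$$\mu=\tfrac12+\tfrac A6\Phi,\qquad \mu_1^*=\tfrac12+\tfrac a6\,e\circ F.$$
We have $\|e\circ F\|^2=1/4$ and $\|\Phi\|^2=\langle\Phi,e\circ F\rangle=1/36$. By (6), every law in the prior satisfies
$$\xi(P)=\frac{A^2-2Aa+9a^2}{1296}\le\frac{A^2-Aa}{1296}\le\xi.\tag{7}$$

*Step 3: the data as noisy edges.* Form a graph with vertices $(j,b)$ for $j=1,2$ and $0\le b\le B$, identifying $(1,0)$ and $(2,0)$ as one root. Split the data into locations and signs as follows.

- For $j\le2$ and $X_{ij}\in J_b\cup J_b'$, the location consists of $b$ and the position within the cell. The sign is $+1$ for $J_b$ and $-1$ for $J_b'$. Its mean is $\eta\,\omega_{j,b-1}\omega_{jb}$.
- Any other covariate coordinate is itself a location.
- For a response, the location is $|2Y_i-1|$ and the sign is that of $2Y_i-1$. If $(X_{i1},X_{i2})\in I_b\times I_{b'}$, the sign has mean $\theta_i\omega_{1b}\omega_{2b'}$, where $\theta_i$ is a function of the locations and $|\theta_i|\le A$. Otherwise its mean is zero.

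The joint law of the locations does not depend on $\omega$. Given the locations and $\omega$, the observed signs are independent. Multiplying all vertex signs, including that of the root, by one independent uniform sign changes no product. Hence Lemma 5 applies conditionally on the locations.

Now average over the locations. The expected number of open edges between two neighbors in a chain is $2Th\eta^2\le1/24$. Between $(1,b)$ and $(2,b')$, with $b,b'\ge1$, it is at most $nh^2A^2\le1/(36B)$. Call these bounds the weights. The weights at any vertex sum to at most $2/24+1/36=1/9$.

A given self-avoiding path is open with probability at most the product of its weights. To see this, sum over the assignments of an observation to each edge of the path. Different observations are independent. A single observation can supply two edges only through its first two coordinates, one in each chain, and these are independent. An observation that supplies a cross edge supplies no chain edge.

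The expected number of other vertices connected to a given vertex is therefore at most $\sum_{t\ge1}9^{-t}=1/8$. With $\mathcal D=\mathcal L\cup\mathcal U$, Lemma 5 gives
$$\sum_{b,b'=1}^B\mathbb E\{\mathbb E(\omega_{1b}\omega_{2b'}\mid\mathcal D)^2\}\le B/8.\tag{8}$$

*Step 4: the regret.* On the sets $\{(x_1,x_2)\in I_b\times I_{b'}\}$, the covariate law is Lebesgue measure for every $\omega$. The functions $\varphi_b(x_1)\varphi_{b'}(x_2)$, restricted to these sets, are orthogonal with squared norm $1/(36B^2)$. By (8), every estimator has Bayes risk at least
$$\frac{A^2}{1296B^2}\sum_{b,b'}\mathbb E\operatorname{Var}(\omega_{1b}\omega_{2b'}\mid\mathcal D)\ge\frac{A^2}{1296}\Big(1-\frac1{8B}\Big)\ge\frac{A^2-1/n}{1296}.$$
Subtracting (7) gives
$$Aa\le1296\,\mathcal R(\xi)+1/n.$$
By (i), $1/n\lesssim\mathcal R(\xi)$. Hence $\mathcal R(\xi)\gtrsim Aa$, and (6) completes the proof. ∎
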